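# Minimax Off-policy Evaluation in Doubly Inhomogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation in the two-way latent factor model of Bian, Shi, Qi and Wang, with $N$ trajectories of length $T$, $d$-dimensional observations and $p$-smooth main effects. We estimate the average, individual-specific, time-specific, and individual- and time-specific values with errors $(NT)^{-1/2}$, $T^{-1/2}$, $N^{-1/2}$ and $\min(N,T)^{-1/2}$, plus a bias that is $(NT)^{-p/d}$ up to logarithms. The best bias allowed by the existing theory is $\min(N,T)^{-p/d}$. Lower bounds show that the four stochastic terms and the exponent of the bias are optimal for every $p>0$. In particular, the average value is estimable at rate $(NT)^{-1/2}$ when $p>d/2$, instead of $p>d$, even if $N$ or $T$ stays bounded. The behavior policies are unknown, and no stability or Lipschitz contraction condition is imposed. We also prove asymptotic normality under the weaker smoothness requirement.

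## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data generated by other policies. Bian et al. (2023) introduced a model for OPE in which the dynamics vary over both individuals and time. Its transition law is a mixture of an individual component, a time component and a common controlled kernel.

***Motivation.*** Bian et al. run backward induction with two-way fixed effects regressions on $L$ basis functions. Their Theorem 1 bounds the errors for four policy values by the parametric rates above, times $\sqrt{\log(NT)}$, plus $L^{-p/d}$. It requires $L\ll\min(N,T)/\log(NT)$. The rate $(NT)^{-1/2}$ is therefore out of reach unless $p>d$, and more smoothness is needed when $N$ and $T$ are unbalanced. They also assume contractive dynamics, and a stability condition that makes each projected backward step a contraction.

Other work does not remove these restrictions. Hu et al. (2022) study policy learning under a latent group structure. Yu et al. (2024) allow nonadditive two-way confounding, but their bound is tabular and takes the errors in the transition function and latent factors as inputs. For identically distributed trajectories with a bounded horizon, Wang et al. (2024) obtain the parametric rate for sieve fitted Q-evaluation when $p>d$. They reach $p>d/2$ by assuming smooth density ratios.

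***Challenges.*** First, demeaning a trajectory correlates its regressors with its errors, which typically creates a bias of order $1/T$ (Nickell, 1981). Second, the optimal bias requires nearly $NT$ basis functions, so the dependence of regression weights on later observations is hard to control. Third, errors may grow geometrically along the backward induction.

***Contributions.*** We construct an estimator that overcomes these difficulties, and prove corresponding lower bounds.

| | Bian et al. (2023) | This paper |
|---|---|---|
| Sieve size | $L\ll \min(N,T)/\log(NT)$ | $L\lesssim NT/\log^7(NT)$ |
| Best bias, up to logarithms | $\min(N,T)^{-p/d}$ | $(NT)^{-p/d}$ |
| Root-$NT$ rate | needs $p>d$ and $N,T\to\infty$ | $p>d/2$; $N$ or $T$ may be bounded |
| Stability, Lipschitz contraction | assumed | not assumed |
| Lower bounds | none | all four values, all $p>0$ |

Section 4 compares the coverage conditions of the two papers.

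Several ingredients are known. Instrumenting differences by earlier levels is due to Anderson and Hsiao (1981). Jain et al. (2021) and Agarwal et al. (2022) use updates in reverse time order to obtain martingale errors, the latter with frozen regression targets. We also use iterate averaging (Polyak and Juditsky, 1992) and cross-fitted undersmoothing (Newey and Robins, 2018). The main new step is Lemma 3. It shows that, despite the fixed effects, every backward step can be estimated with root-$NT$ noise in each direction on a sieve of dimension nearly $NT$.

***Organization.*** Section 2 gives the model, Section 3 the estimator and Section 4 the theory. All proofs are in the Appendix.

## 2 The Two-way Decision Process

***Data.*** We observe $N$ independent trajectories $(O_{i,t},A_{i,t},R_{i,t})_{t\le T}$, with $O_{i,t}\in[0,1]^d$, $A_{i,t}$ in a finite set $\mathcal A$, and $|R_{i,t}|\le1$. Put
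$$X_{i,t}=(O_{i,t},A_{i,t}),\qquad O'_{i,t}=O_{i,t+1},\qquad n=NT,\qquad \ell=\lceil\log n\rceil .$$
Let $\mathcal F_{i,t}$ be the history of trajectory $i$ through $X_{i,t}$, with $\mathcal F_{i,0}$ trivial. Actions follow unknown rules that may depend on $i$, $t$ and the trajectory's history. We call the behavior *Markov* if these rules use the history only through $O_{i,t}$.

***Model.*** The latent factors $u_i$ and $v_t$ are treated as fixed. As in Bian et al., the law of $(O'_{i,t},R_{i,t})$ given $\mathcal F_{i,t}$ is
$$\pi_uP_{u_i}+\pi_vP_{v_t}+\pi_0P_0(\cdot\mid X_{i,t}),\qquad \pi_u+\pi_v+\pi_0=1. \tag{2.1}$$
All components are unknown. The conditional mean reward is thus $\theta_i+\lambda_t+r(X_{i,t})$, where $r(x)$ is $\pi_0$ times the mean reward under $P_0(\cdot\mid x)$.

***Estimands.*** Fix a stationary target policy $\pi(a\mid o)$, and let $\eta_{i,t}(o)=\mathbb E^\pi(R_{i,t}\mid O_{i,1}=o)$. As in the theorems of Bian et al., the individual-specific values are integrated over the initial observation. We write $\eta_\star$ for any of the following values and $n_\star$ for its effective sample size.

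| $\eta_\star$ | Definition | $n_\star$ |
|---|---|---|
| $\eta_{i,t}$ | $\int\eta_{i,t}(o)\,do$ | $\min(N,T)$ |
| $\eta_i$ | $T^{-1}\sum_t\eta_{i,t}$ | $T$ |
| $\eta_t$ | $N^{-1}\sum_i\mathbb E\,\eta_{i,t}(O_{i,1})$ | $N$ |
| $\eta$ | $T^{-1}\sum_t\eta_t$ | $NT$ |

## 3 Model-free OPE by Reverse Updates

***Q-function.*** Give $[0,1]^d\times\mathcal A$ its uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $L_0^2$ be the subspace of functions with integral zero. Define
$$f^\pi(o)=\sum_a\pi(a\mid o)f(o,a),\qquad \mathcal Kf(x)=\pi_0\int f^\pi(o')P_0(do'\mid x),\qquad Kf=\mathcal Kf-\int\mathcal Kf .$$
The centered main effects of the Q-functions are $q_0=r-\int r$ and $q_k=K^kq_0$. Set
$$Z^0_{i,t}=R_{i,t}-q_0(X_{i,t}),\qquad Z^k_{i,t}=q_{k-1}^\pi(O'_{i,t})-q_k(X_{i,t})\quad(k\ge1). \tag{3.1}$$
Call an array *additive* if it is a nonrandom function of $i$ plus a nonrandom function of $t$. The following is a form of the two-way decomposition in Proposition 1 of Bian et al.

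**Proposition 1.** *The arrays $\Gamma^k_{i,t}=\mathbb E(Z^k_{i,t}\mid\mathcal F_{i,t})$ are additive, and*
$$\eta_{i,t}(o)=\sum_{k=0}^{t-1}\Gamma^k_{i,t-k}+q^\pi_{t-1}(o).$$

***Value estimators.*** Split the individuals at random into two halves, whose sizes differ by at most one. Estimate the $q_k$ on each half by Algorithm 1 below. For individual $i$, use the estimates $\widehat q_k$ from the other half, and substitute them in (3.1) to obtain $\widehat Z^k_{i,t}$. Let
$$\widehat\Gamma^k_{i,s}=\widehat Z^k_{i,\cdot}+\widehat Z^k_{\cdot,s}-\widehat Z^k_{\cdot,\cdot},\qquad \widehat\eta_{i,t}(o)=\sum_{k=0}^{t-1}\widehat\Gamma^k_{i,t-k}+\widehat q^{\,\pi}_{t-1}(o). \tag{3.2}$$
A dot denotes an average over all individuals, or over the times $2,\dots,T-1$. Define $\widehat\eta_\star$ by the table in Section 2, replacing $\mathbb E\,\eta_{i,t}(O_{i,1})$ by $\widehat\eta_{i,t}(O_{i,1})$. The *oracle* $\eta_\star^{\rm or}$ is the same estimator computed with the true $q_k$.

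### 3.1 A Sieve Estimator of the Main Effects

***Notation.*** Let $\mathcal V\subset L_0^2$ be a finite-dimensional sieve, with orthogonal projection $\Pi$. Define $\phi(x)\in\mathcal V$ by $\langle\phi(x),f\rangle=f(x)$ for $f\in\mathcal V$. For a *contrast* $\omega=(i,i',t,t')$ and an array $y$, put
$$\Delta_\omega y=y_{i,t}-y_{i',t}-y_{i,t'}+y_{i',t'},\qquad z_\omega=\phi(X_{i,t})-\phi(X_{i',t}).$$
The operator $\Delta_\omega$ annihilates additive arrays.

A *segment* consists of a pair $(i,i')$ and one or more disjoint *chains* of times $(t_0,\dots,t_b)$. Its contrasts are $(i,i',t_{j-1},t_j)$, $1\le j\le b$, along each chain. Its data are the values of $(X,R,O')$ for this pair at these times.

***Batches.*** In each half, draw $\lfloor N/4\rfloor$ disjoint pairs in random order. Let $b=T-3$ if $N\ge\ell^7$, and $b=\ell$ otherwise. For each pair, make one segment from each chain $(s,s+1,\dots,s+b)$ with $s=2,\,b+4,\,2b+6,\dots$ and $s+b\le T-1$. List the segments pair by pair, chronologically within each pair.

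Put $\kappa=\ell^2$ and $J_k=\ell^2+\lceil\ell^4/(k+1)^2\rceil$. Cut the list into consecutive batches of the largest possible equal size, discarding any remainder. Label them in the order
$$\mathcal B_{\kappa,1},\dots,\mathcal B_{\kappa,2J_\kappa},\ \dots,\ \mathcal B_{0,1},\dots,\mathcal B_{0,2J_0}. \tag{3.3}$$
Let $B$ be the number of contrasts in a batch. The algorithm reads (3.3) from right to left.

**Algorithm 1.** Set $\alpha=\ell^{-1/2}$. For $k=0,\dots,\kappa$:

1. Let $y=R$ if $k=0$, and $y=\widetilde q^{\,\pi}_{k-1}(O')$ otherwise.
2. Set $f_{2J_k+1}=0$. For $j=2J_k,\dots,1$, compute
$$f_j=f_{j+1}+\frac\alpha B\sum_{\omega\in\mathcal B_{k,j}}z_\omega\,\Delta_\omega\{y-f_{j+1}(X)\}.$$
3. Set $\widetilde q_k=J_k^{-1}\sum_{j=1}^{J_k}f_j$.

Return $\widehat q_k$, the truncation of $\widetilde q_k$ to $[-3\rho^k,3\rho^k]$, and set $\widehat q_k=0$ for $k>\kappa$. Here $\rho=\sqrt\gamma$, where $\gamma$ is the constant in Assumption 1.

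### 3.2 Persistent Treatments

If treatments rarely change, consecutive differences carry little information. Under Markov behavior with $T/\ell\to\infty$, we can use distant times instead.

Let $b=\lfloor(T/\ell)^{1/3}\rfloor$. Place $b+1$ intervals of the largest possible common length in $\{2,\dots,T-1\}$, separated by gaps of $b\ell$ times. Independently for each pair, put the intervals in random order and number the times within each interval at random. Times with the same number, taken in the order of their intervals, form a chain. A pair with all its chains is one segment. The rest of the procedure is unchanged.

## 4 Theoretical Results

***Summary.*** Theorem 1 gives upper bounds, Theorem 2 limiting distributions and Theorem 3 lower bounds. Limits are taken as $n\to\infty$ with $\pi_0$, $P_0$ and $\pi$ fixed. The latent components and behavior policies may change with $N$ and $T$.

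**Assumption 1 (Smoothness).** For a known $\gamma\in(0,1)$, we have $\pi_0\le\gamma$, and each $q_k(\cdot,a)$ has $p$-Hölder norm at most $C_0\gamma^k$.

**Assumption 2 (Sieve).** $L\to\infty$ and $L\le n/\ell^7$. Every $f\in\mathcal V$ satisfies $\sup|f|\le C_0\sqrt L\|f\|$. Every $f\in L_0^2$ whose sections $f(\cdot,a)$ have $p$-Hölder norm at most one is within $C_0L^{-p/d}$ of $\mathcal V$ in supremum norm.

**Assumption 3 (Densities).** The densities of the next observation under $P_{u_i}$, $P_{v_t}$ and $P_0(\cdot\mid x)$ are at most $\bar c/|\mathcal A|$. So is the average over $i$ of the densities of $O_{i,1}$.

**Assumption 4 (Coverage).** For some $\underline c>0$, we have $N\ge4$ and $T\ge3+16\bar c/\underline c$, and one of the following holds.

(a) $N\ge\ell^7$, and for all $f\in\mathcal V$,
$$\frac1{N(N-1)(T-3)}\sum_{i\ne i'}\sum_{t=2}^{T-2}\mathbb E\{\Delta_{(i,i',t,t+1)}f(X)\}^2\ge\underline c\|f\|^2 .$$

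(b) Given $\mathcal F_{i,t}$, the density of $X_{i,t+1}$ is at least $\underline c$, for all $i$ and $t$.

(c) The behavior is Markov, $N\ge\ell^7$, $T/\ell\to\infty$, and
$$\mathbb E\sum_{i,t}\ddot f_{i,t}^{\,2}\ge\underline c\,n\|f\|^2\qquad\text{for all }f\in\mathcal V,$$
where $\ddot f$ is the two-way demeaned version of the $N\times T$ array $f(X)$.

We use the segments of Section 3.1 under (a) or (b), and those of Section 3.2 under (c).

When $\pi_0<1$, Assumption 1 follows from the realizability and completeness assumptions of Bian et al., because $\mathcal K$ is $\pi_0$ times their Bellman operator. The excluded case $\pi_0=1$ is a homogeneous environment. Assumption 2 holds for centered splines, wavelets or piecewise polynomials of sufficient order and dimension of order $L$. Assumption 3 is the density part of their Assumption 4(iii).

The inequality in (c) is the invertibility condition that they describe as the first part of their Assumption 5, read modulo constants. Its second part, the norm bound below one, is not needed. Conditions (a) and (b) allow arbitrary history dependence and bounded $T$, and (b) also allows bounded $N$. These two conditions are not implied by theirs in general.

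***Results.*** Constants $c,C$ depend only on $p,d,|\mathcal A|,\gamma,C_0,\underline c,\bar c$.

**Theorem 1 (Rates of convergence).** *Under Assumptions 1–4, for all large $n$ there is an event $\mathcal E$ of probability at least $1-n^{-10}$ such that, for every estimand and every $x>0$,*
$$\mathbb P\Big(\mathcal E\cap\big\{|\widehat\eta_\star-\eta_\star|>C\sqrt{x/n_\star}+CL^{-p/d}\big\}\Big)\le2e^{-x}. \tag{4.1}$$
*In particular, if $L\asymp n/\ell^7$, then*
$$\{\mathbb E(\widehat\eta_\star-\eta_\star)^2\}^{1/2}\lesssim n_\star^{-1/2}+\Big(\frac{\log^7(NT)}{NT}\Big)^{p/d}. \tag{4.2}$$
*Moreover, apart from an added $O(L^{-p/d})$,*
$$\max_i|\widehat\eta_i-\eta_i|=O_p\Big(\sqrt{\tfrac{\log N}T}\Big),\quad \max_t|\widehat\eta_t-\eta_t|=O_p\Big(\sqrt{\tfrac{\log T}N}\Big),\quad \max_{i,t}|\widehat\eta_{i,t}-\eta_{i,t}|=O_p\Big(\sqrt{\tfrac{\log (NT)}{\min(N,T)}}\Big).$$

For $p>d/2$, all four rates in (4.2) are parametric, with no logarithmic factor. If $N\asymp T$, then $p>d/4$ suffices for $\eta_i$, $\eta_t$ and $\eta_{i,t}$.

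The required size of $n$ depends on $P_0$ only through $\delta_L=\|(I-\Pi)K\|$, the operator norm on $L_0^2$. We show below that $\delta_L\to0$ automatically. The theorem is uniform over any class on which this convergence is uniform, for instance a class with a common Hölder bound on the transition densities of $P_0$.

**Theorem 2 (Asymptotic normality).** *Under Assumptions 1–4,*
$$\widehat\eta_\star-\eta_\star^{\rm or}=O_p(n^{-1/2}+L^{-p/d})+o_p(n_\star^{-1/2}). \tag{4.3}$$
*Suppose further that case (a) is used, $L^{-p/d}=o(n_\star^{-1/2})$, and $\operatorname{Var}(R_{i,t}\mid\mathcal F_{i,t},O'_{i,t})\ge\underline c$. For $\eta_i$ and $\eta_{i,t}$, suppose also that $T\to\infty$ and the behavior is Markov. Then*
$$\sqrt{n_\star}\,(\widehat\eta_\star-\eta_\star)/\sigma_\star\xrightarrow{d}\mathcal N(0,1),$$
*where $\sigma_\star\in[c,C]$ depends on the model and the random split, but not on the data.*

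**Theorem 3 (Lower bounds).** *Let $|\mathcal A|\ge2$, $\bar c\ge|\mathcal A|$ and $\underline c\le1/8$. Let $\mathcal P$ be the class of models with $K=0$ and Markov behavior that satisfy Assumptions 1 and 3 and the density bound in Assumption 4(b). For every target policy, every estimand and every $\varepsilon>0$, there is $c_\varepsilon>0$ such that, for large $n$,*
$$\inf_{\check\eta}\sup_{\mathcal P}\mathbb E|\check\eta-\eta_\star|\ge c\,n_\star^{-1/2}+c_\varepsilon(NT)^{-p/d-\varepsilon}.$$

The minimax rate is therefore $n_\star^{-1/2}+(NT)^{-p/d+o(1)}$ over any class containing $\mathcal P$ on which Theorem 1 is uniform. The order is exact whenever the first term in (4.2) dominates. Otherwise a subpolynomial gap remains. We have not optimized the logarithmic batch counts, and we do not claim that $\sigma_\star$ is the smallest possible.

## Appendix: Proofs

### A.1 Preliminaries

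We use three concentration and operator facts.

**(T1)** If $\zeta_j$ are martingale differences with $|\zeta_j|\le c_j$ and $c_j$ predictable, then
$$\mathbb P\Big(\big|\sum\zeta_j\big|>\sqrt{2vx},\ \sum c_j^2\le v\Big)\le2e^{-x}.$$
This is the Azuma–Hoeffding bound, obtained from the supermartingale $\exp(\lambda\sum\zeta_j-\lambda^2\sum c_j^2/2)$. Call $Y$ *$s$-sub-Gaussian* if $\mathbb P(|Y|>s\sqrt x)\le2e^{-x}$ for all $x>0$. A sum of $s_k$-sub-Gaussian variables is $C\sum s_k$-sub-Gaussian, whatever their dependence.

**(T2)** Let $Y_j$ be self-adjoint $D\times D$ martingale differences with $\|Y_j\|\le R$ and $\|\sum\mathbb E_{j-1}Y_j^2\|\le v$. Then
$$\mathbb P\big(\|\textstyle\sum Y_j\|\ge y\big)\le2D\exp\{-y^2/(2v+2Ry/3)\}$$
(Tropp, 2011, Theorem 1.2). In particular, let $Q_j\succeq0$ be adapted, with $\|Q_j\|\le R$, $\sum\|\mathbb E_{j-1}Q_j\|\le\mu$ and $D\le Cn$. Since $Q_j^2\preceq RQ_j$, with probability at least $1-n^{-20}$,
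$$\big\|\textstyle\sum(Q_j-\mathbb E_{j-1}Q_j)\big\|\le C(\sqrt{R\mu\ell}+R\ell).$$
This applies on $\mathcal V$, because $\|\phi(x)\|^2\le CL$ and $\dim\mathcal V=\int\|\phi\|^2\le CL$.

**(T3)** By Assumption 3, $\mathcal K$ has a bounded kernel, so $K$ is compact. By Assumption 2 and the density of smooth functions, $\Pi\to I$ strongly on $L_0^2$. Hence $\delta_L\to0$, and so does $\epsilon_n=\ell^{-1/2}+\delta_L$.

Also $\|\mathcal Kf\|_\infty\le\min(\bar c\|f\|,\gamma\|f\|_\infty)$, and $K^kf$ is the centered version of $\mathcal K^kf$. Thus $\|K^k\|\le C\gamma^k$ and $\|q_k\|_\infty\le2\gamma^k$. The norm $\|f\|_*=\sup_{k\ge0}\gamma^{-k}\|K^kf\|$ is equivalent to $\|\cdot\|$, and $\|K\|_*\le\gamma$.

Suppose that operators $K_j$ on $\mathcal V$ satisfy $\|K_j-\Pi K\|\le C\epsilon_n$. For large $n$, they and $\Pi K$ have $*$-norm at most $(\gamma+\rho)/2$. Multiplying and telescoping give
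$$\|K_k\cdots K_1\|\le C\rho^k,\qquad\|K_k\cdots K_1-(\Pi K)^k\|\le C\epsilon_n\rho^k. \tag{A.1}$$

We also note that, whatever the behavior, $X_{i,t+1}$ has density at most $\bar c$ given $\mathcal F_{i,t}$. The same is true if its action is redrawn from $\pi$.

**Proof of Proposition 1.** By (2.1), for bounded $f$,
$$\mathbb E\{f^\pi(O'_{i,t})\mid\mathcal F_{i,t}\}-Kf(X_{i,t})\quad\text{is additive}, \tag{A.2}$$
and this array does not depend on the policy. The same holds for $\mathbb E(R_{i,t}\mid\mathcal F_{i,t})-q_0(X_{i,t})$. Next,
$$\sum_{k=0}^{t-1}Z^k_{i,t-k}+q_{t-1}^\pi(O_{i,1})=R_{i,t}+\sum_{k=0}^{t-1}\{q_k^\pi(O_{i,t-k})-q_k(X_{i,t-k})\}.$$
Each term in braces has mean zero under $\mathbb E^\pi(\cdot\mid O_{i,1}=o)$. ∎

Write $\xi^k=Z^k-\Gamma^k$. These are martingale differences bounded by $C\gamma^k$.

### A.2 Properties of the Batches

In Sections A.2 and A.3 we work within one half. For a segment $g$, let $|g|$ be its number of times, and let $\mathcal G_g$ be generated by the data of earlier segments. Given an ordering of its times, let $\mathcal H_{g,t}$ be generated by $\mathcal G_g$, the data at earlier times of $g$, and $(X_{i,t},X_{i',t})$. We need three properties.

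**(D1)** The times of each segment can be ordered, consistently with its chains, so that the following holds. Given $\mathcal H_{g,t}$, each transition at time $t$ has law (2.1). Each of $X_{i,t},X_{i',t}$ has density at most $\bar c$ given the preceding $\mathcal H$, or given $\mathcal G_g$ at the first time.

**(D2)** $|g|\le Cn/\ell^7$, $B\asymp n/\ell^4$ and $b\ge16\bar c/\underline c$.

**(D3)** For every batch and every $f\in\mathcal V$, summing over the segments of the batch,
$$B^{-1}\sum_g\sum_{\omega\in g}\mathbb E[\{\Delta_\omega f(X)\}^2\mid\mathcal G_g]\ge\tfrac12\underline c\|f\|^2 .$$

**Lemma 1.** *With probability at least $1-n^{-15}$ over the auxiliary randomization, (D1)–(D3) hold. In case (c), they hold for a version of the data, constructed independently across individuals, that agrees with the original on all segments with probability at least $1-n^{-20}$.*

*Proof.* There are $\asymp\ell^4$ batches and $\asymp n$ contrasts, and each batch has $P\ge c\ell^3$ segments. Together with the choice of $b$, this gives (D2).

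In cases (a) and (b), order the times chronologically. Earlier segments of the same pair are measurable with respect to $\mathcal F_{i,s-1}\vee\mathcal F_{i',s-1}$, where $s$ is the first time of $g$. So (D1) follows from independence of the trajectories and the tower property.

In case (c), each $X_{i,\cdot}$ is a Markov chain. By (2.1), its transitions contract total variation by the factor $\gamma$. Given the earlier intervals, the data of an interval therefore have a law within $\gamma^{b\ell}$ of their marginal law. Successive maximal couplings make the intervals independent, with total failure probability at most $Nb\gamma^{b\ell}\le n^{-20}$. Take the intervals in their random order and the times chronologically within each. Then (D1) holds.

We turn to (D3). In case (b), condition on $\mathcal F_{i,t}$ and on the other trajectories. Then $\Delta_\omega f(X)$ is a constant minus $f(X_{i,t+1})$. Its mean square is at least $\underline c\|f\|^2$ because $\int f=0$.

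In cases (a) and (c), each pair has one segment, which is independent of $\mathcal G_g$. Define $\Lambda_g\succeq0$ by letting $\langle f,\Lambda_gf\rangle$ be the average of $\mathbb E\{\Delta_\omega f(X)\}^2$ over $\omega\in g$. Then $\|\Lambda_g\|\le16\bar c$. We claim that the mean of $\Lambda_g$ over the randomization is at least $\underline cI$. In case (a) this is the assumption. In case (c), use the identity
$$n^{-2}\sum_{i,i',t,t'}\{\Delta_{(i,i',t,t')}f(X)\}^2=4n^{-1}\sum_{i,t}\ddot f_{i,t}^{\,2}.$$
The times of a random contrast are uniform on a fraction $1-o(1)$ of all $(t,t')$. For each omitted $(t,t')$, the expected square averaged over $(i,i')$ is at most $16\bar c\|f\|^2$. Coupling changes the expectations by at most $CLn^{-20}\|f\|^2$. The mean is thus at least $\{4\underline c-o(1)\}I$.

Given the earlier pairs of its own batch, the next pair is within $CP/N=O(\ell^{-4})$ of uniform in total variation. By (T2), with probability at least $1-n^{-20}$, the batch average of $\Lambda_g$ is at least $(\underline c-C\ell^{-4}-C\sqrt{\ell/P})I$. A union bound over batches finishes the proof. ∎

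From now on we condition on such a randomization. For a batch $\mathcal B$, define operators on $\mathcal V$ by
$$\widehat Sf=\frac1B\sum_{\omega\in\mathcal B}z_\omega\Delta_\omega f(X),\qquad \widehat Hf=\frac1B\sum_{\omega\in\mathcal B}z_\omega\Delta_\omega\{f^\pi(O')-\Pi Kf(X)\}.$$
The *compensator* of such a sum replaces the contribution of each segment $g$ by its conditional mean given $\mathcal G_g$. Let $S$ be the compensator of $\widehat S$.

**Lemma 2.** *On an event $\mathcal E_0$ of probability at least $1-n^{-15}$, every batch satisfies*
$$B^{-1}\sum_\omega\langle z_\omega,f\rangle^2\le C\|f\|^2\quad(f\in\mathcal V), \tag{A.3}$$
$$\|\widehat H\|+\|\widehat S-S\|\le C\epsilon_n,\qquad \max(\|I-\alpha\widehat S\|,\|I-\alpha S\|)\le1-c\alpha. \tag{A.4}$$

*Proof.* **Concentration.** Let
$$\chi_\omega=(z_\omega,\Delta_\omega\phi(X),\Delta_\omega\phi^\pi(O'))\in\mathcal V^3,\qquad Q_g=\sum_{\omega\in g}\chi_\omega\otimes\chi_\omega .$$
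Each time occurs in at most two contrasts. Hence $\|Q_g\|$ is bounded by a constant times the sum of the norms of $\sum_t\phi(X_{j,t})^{\otimes2}$ and $\sum_t\phi^\pi(O'_{j,t})^{\otimes2}$, for $j\in\{i,i'\}$. Their summands have norm at most $CL$ and, by (D1), conditional mean at most $\bar cI$. By (T2), with conditional probability at least $1-4n^{-20}$ given $\mathcal G_g$,
$$\|Q_g\|\le C(|g|+L\ell)\le R_*:=Cn/\ell^6 .$$

Replacing $Q_g$ by $Q_g1\{\|Q_g\|\le R_*\}$ changes its conditional mean by at most $C|g|Ln^{-20}$. Apply (T2) to these truncated matrices across a batch, with $\mu=CB$. Since $R_*\ell/B\le C/\ell$, the matrix $B^{-1}\sum_gQ_g$ is within $C\ell^{-1/2}$ of its compensator. By a union bound, this holds for all batches with probability at least $1-n^{-15}$.

The operator in (A.3), $\widehat S$ and $\widehat H$ are bounded linear functions of this matrix. It remains to study their compensators, which have norm at most $C$ by (D1). This already gives (A.3).

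**The operator $\widehat H$.** The instrument $z_\omega$ is known before either transition time of $\omega$. By (A.2) and (D1),
$$\mathbb E[z_\omega\Delta_\omega\{f^\pi(O')-Kf(X)\}\mid\mathcal G_g]=0 .$$
The remaining term involves $(I-\Pi)Kf$. By Cauchy–Schwarz and the density bound, its compensator has norm at most $C\delta_L\|f\|$.

**The operator $\widehat S$.** Along a chain, put $y_j=f(X_{i,t_j})-f(X_{i',t_j})$. Its contribution to $B\langle f,\widehat Sf\rangle$ is
$$\sum_{j=1}^by_{j-1}(y_{j-1}-y_j)=\frac12\sum_{j=1}^b(y_{j-1}-y_j)^2+\frac{y_0^2-y_b^2}2 .$$
Since $\mathbb E(y_b^2\mid\mathcal G_g)\le4\bar c\|f\|^2$, (D2) and (D3) give
$$\langle f,Sf\rangle\ge(\underline c/4-2\bar c/b)\|f\|^2\ge\underline c\|f\|^2/8.$$
The same bound holds for $\widehat S$ with $\underline c/16$. Expanding $\|f-\alpha\widehat Sf\|^2$ and $\|f-\alpha Sf\|^2$, and using $\alpha\to0$, proves (A.4). ∎

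### A.3 Error of the Main Effects

**Lemma 3.** *There are an event $\mathcal E_1$ of probability at least $1-n^{-14}$ and decompositions $\widehat q_k-q_k=G_k+D_k$, $k\ge0$, all independent of the other half, such that:*

*(i) $\|D_k\|\le C\rho^kL^{-p/d}$ on $\mathcal E_1$;*

*(ii) for every fixed square-integrable $h$, the variable $\langle h,G_k\rangle1_{\mathcal E_1}$ is $C\rho^k\|h\|n^{-1/2}$-sub-Gaussian.*

*Proof.* For $k>\kappa$, take $G_k=0$ and $D_k=-q_k$, using $(\gamma/\rho)^\kappa\le L^{-p/d}$. Now let $k\le\kappa$. Choose $\bar q_k\in\mathcal V$ with $\|\bar q_k-q_k\|_\infty\le C\gamma^kL^{-p/d}$, and put $e_k=\widetilde q_k-\bar q_k$. Quantities with index $-1$ are zero.

**Step 1: one backward step.** Write $J=J_k$ and $M_j=I-\alpha\widehat S_{k,j}$. For any $f^\circ\in\mathcal V$, the update reads
$$f_j-f^\circ=M_j(f_{j+1}-f^\circ)+\frac\alpha B\sum_{\omega\in\mathcal B_{k,j}}z_\omega\Delta_\omega\{y-f^\circ(X)\}.$$
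Iterating and averaging,
$$\widetilde q_k-f^\circ=\frac1{JB}\sum_{j=1}^{2J}W_{k,j}\sum_{\omega\in\mathcal B_{k,j}}z_\omega\Delta_\omega\{y-f^\circ(X)\}-F_kf^\circ, \tag{A.5}$$
where, with empty products equal to $I$,
$$W_{k,j}=\alpha\sum_{s=1}^{\min(j,J)}M_s\cdots M_{j-1},\qquad F_k=\frac1J\sum_{s=1}^JM_s\cdots M_{2J}.$$
The operator $W_{k,j}$ depends only on batches preceding $\mathcal B_{k,j}$ in (3.3). On $\mathcal E_0$, we have $\|W_{k,j}\|\le C$ and $\|F_k\|\le\exp(-c\ell^{3/2})$.

Take $f^\circ=\bar q_k+\Pi Ke_{k-1}$. Then
$$y-f^\circ(X)=Z^k+\{e_{k-1}^\pi(O')-\Pi Ke_{k-1}(X)\}+\{(\bar q_{k-1}-q_{k-1})^\pi(O')-(\bar q_k-q_k)(X)\}.$$
Since $\Delta_\omega Z^k=\Delta_\omega\xi^k$, equation (A.5) becomes
$$e_k=\widehat K_ke_{k-1}+\nu_k+\beta_k,$$
where
$$\widehat K_k=(I-F_k)\Pi K+\frac1J\sum_jW_{k,j}\widehat H_{k,j},\qquad \nu_k=\frac1{JB}\sum_jW_{k,j}\sum_{\omega\in\mathcal B_{k,j}}z_\omega\Delta_\omega\xi^k .$$
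Here $\beta_k$ collects $-F_k\bar q_k$ and the contribution of the approximation errors. On $\mathcal E_0$, Cauchy–Schwarz and (A.3) give $\|\beta_k\|\le C\gamma^kL^{-p/d}$, and (A.4) gives $\|\widehat K_k-\Pi K\|\le C\epsilon_n$. Note that $\widehat K_k$ depends only on the batches of step $k$.

**Step 2: all backward steps.** Put $U_{k,m}=\widehat K_k\cdots\widehat K_{m+1}$. Then $\widetilde q_k-q_k=G_k+D_k'$, with
$$G_k=\sum_{m=0}^kU_{k,m}\nu_m,\qquad D_k'=\bar q_k-q_k+\sum_{m=0}^kU_{k,m}\beta_m .$$
On $\mathcal E_0$, (A.1) gives $\|U_{k,m}\|\le C\rho^{k-m}$, so $\|D_k'\|\le C\rho^kL^{-p/d}$. Moreover,
$$\langle h,G_k\rangle=\sum_{m\le k}\sum_j\sum_{\omega\in\mathcal B_{m,j}}\frac{\langle W_{m,j}^*U_{k,m}^*\Pi h,\,z_\omega\rangle}{J_mB}\,\Delta_\omega\xi^m. \tag{A.6}$$
By the ordering (3.3), both $W_{m,j}$ and $U_{k,m}$ depend only on batches preceding $\mathcal B_{m,j}$.

Regroup (A.6) by segment and time. The coefficient of $\xi^m_{i,t}-\xi^m_{i',t}$ comes from at most two contrasts and is $\mathcal H_{g,t}$-measurable. Thus (A.6) is a sum of martingale differences. We have $J_mB\ge cn/(m+1)^2$. By (A.3), on $\mathcal E_0$ the squared predictable bounds on the increments sum to at most
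$$C\|h\|^2\sum_{m\le k}\rho^{2(k-m)}\gamma^{2m}\frac{(m+1)^2}n\le\frac{C\rho^{2k}\|h\|^2}n .$$
By (T1), assertion (ii) holds with $\mathcal E_0$ in place of $\mathcal E_1$.

**Step 3: truncation.** Since $|q_k|\le2\rho^k$,
$$|\widehat q_k-\widetilde q_k|\le|D_k'|+(|G_k|-\rho^k)_+ .$$
Apply Step 2 with $h=\phi(x)$ and integrate over $x$. As $n/L\ge\ell^7$,
$$\mathbb E\big[1_{\mathcal E_0}\|(|G_k|-\rho^k)_+\|^2\big]\le C\rho^{2k}e^{-c\ell^7}.$$
Let $\mathcal E_1$ be the part of $\mathcal E_0$ on which this norm is at most $\rho^kL^{-p/d}$ for all $k\le\kappa$ and, in case (c), the coupling succeeds. Markov's inequality gives the required probability. Take $D_k=D_k'+\widehat q_k-\widetilde q_k$. ∎

### A.4 Proof of Theorem 1

By (3.2), $\widehat\eta_\star$ equals $\sum_k\sum_{j,s}a^k_{j,s}\widehat Z^k_{j,s}$ plus initial terms. For each $k$, the deterministic coefficients $a=a^k$ satisfy
$$\sum_{j,s}|a_{j,s}|\le3,\qquad \max_{j,s}|a_{j,s}|\le C/n_\star,\qquad \max_j|a_{j,1}|\le1/N. \tag{A.7}$$
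For $\eta_t$ and $\eta$, this uses $N^{-1}\sum_i\widehat\Gamma^k_{i,s}=\widehat Z^k_{\cdot,s}$. The initial terms are $w_k\int\widehat q_k^{\,\pi}(o)\,do$ for $\eta_{i,t}$ and $\eta_i$, and $w_kN^{-1}\sum_j\widehat q_k^{\,\pi}(O_{j,1})$ for $\eta_t$ and $\eta$. Here $w_k=1\{k=t-1\}$ for the values at time $t$, and $w_k=T^{-1}1\{k<T\}$ otherwise.

By Proposition 1,
$$\eta_\star^{\rm or}-\eta_\star=\sum_k\sum_{j,s}a^k_{j,s}\xi^k_{j,s}+I_\star. \tag{A.8}$$
For $\eta_t$ and $\eta$, the last term is $I_\star=\sum_kw_kN^{-1}\sum_j\{q_k^\pi(O_{j,1})-\mathbb Eq_k^\pi(O_{j,1})\}$. Otherwise it is zero. By (T1), (A.8) is $Cn_\star^{-1/2}$-sub-Gaussian.

The difference $\widehat\eta_\star-\eta^{\rm or}_\star$ consists of at most three terms for each $k$ and each half. They have the forms
$$\sum_{j,s}a_{j,s}f(X_{j,s}),\qquad\sum_{j,s}a_{j,s}f^\pi(O_{j,s}),\qquad w_k\int f^\pi(o)\,do .$$
In these, $a$ satisfies (A.7), $j$ ranges over one half, and $f=\widehat q_k-q_k$ comes from the other. Condition on the other half and center each summand given $\mathcal F_{j,s-1}$. Each term becomes
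$$\langle h,G_k\rangle+\langle h,D_k\rangle+Y_k. \tag{A.9}$$
Here $h$ is the weighted sum of the conditional densities, and $Y_k$ is a sum of martingale differences. For the integral, $h=w_k|\mathcal A|\pi$ and $Y_k=0$.

The function $h$ is independent of the other half, and $\|h\|_\infty\le C$ by (A.7) and Assumption 3. Lemma 3 therefore controls the first two terms of (A.9). Since $\|f\|_\infty\le5\rho^k$, (T1) shows that $Y_k$ is $C\rho^kn_\star^{-1/2}$-sub-Gaussian.

Let $\mathcal E$ be the event that the randomization satisfies Lemma 1 and $\mathcal E_1$ holds, in both halves. Summing over $k$ and using $n_\star\le n$ proves (4.1). Truncation makes $\widehat\eta_\star$ bounded, so (4.2) follows. The maximal bounds follow from (4.1) by a union bound. ∎

### A.5 Proof of Theorem 2

**Oracle approximation.** Given the other half, $Y_k$ has variance at most $C\|\widehat q_k-q_k\|^2/n_\star$, by (A.7). Applying Lemma 3 to an orthonormal basis of $\mathcal V$ gives
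$$\mathbb E\big[1_{\mathcal E_1}\|\widehat q_k-q_k\|^2\big]\le C\rho^{2k}(L/n+L^{-2p/d}).$$
So the $Y_k$ sum to $o_p(n_\star^{-1/2})$, and (A.9) proves (4.3).

For normality, it suffices to argue along an arbitrary sequence of randomizations satisfying Lemma 1.

**The values $\eta_i$ and $\eta_{i,t}$.** Here $n_\star=o(n)$, so by (4.3) we need only consider (A.8). Its increment at $(j,s)$ is bounded by $c_{j,s}=C\sum_k\gamma^k|a^k_{j,s}|$, where $\max c_{j,s}\le C/n_\star$ and $\sum c_{j,s}\le C$. The total variance is therefore at most $C/n_\star$.

Only $\xi^0$ involves the reward. Conditioning also on $O'_{j,s}$ shows that the total variance is at least $\underline c\sum(a^0_{j,s})^2$. Row $i$ of $a^0$ sums to one, and for $\eta_{i,t}$ so does column $t$. Hence $\sum(a^0_{j,s})^2\ge1/n_\star$.

The conditional variance at $(j,s)$ is a function of $X_{j,s}$ bounded by $c_{j,s}^2$. Under Markov behavior, two such functions on the same trajectory have covariance at most $C\gamma^{|s-s'|}c_{j,s}^2c_{j,s'}^2$. The sum of the conditional variances thus has variance at most $C\sum c_{j,s}^4\le Cn_\star^{-3}$.

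After standardization, the increments tend to zero uniformly and the predictable variance tends to one in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the claim.

**The values $\eta_t$ and $\eta$.** Each trajectory contributes independently to $h-\mathbb Eh$, with supremum norm at most $C/N$. Hence $\mathbb E\|h-\mathbb Eh\|^2\le C/N$. By Lemma 3, replacing $h$ by $\mathbb Eh$ in $\langle h,G_k\rangle$ costs $o_p(n^{-1/2})$ in total.

In case (a), the compensators $S_{m,j}$ are deterministic. Let $W^0_{m,j}$ be $W_{m,j}$ computed from them. Telescoping the products and using (A.4) gives, on $\mathcal E_0$,
$$\|W_{m,j}-W^0_{m,j}\|\le C\epsilon_n\alpha^2\sum_{s\ge1}s(1-c\alpha)^{s-1}\le C\epsilon_n .$$
In (A.6), replace $W_{m,j}$ by $W^0_{m,j}$ and $U_{k,m}$ by $(\Pi K)^{k-m}$. By (A.1), the argument following (A.6) applies to the difference with an extra factor $\epsilon_n$. This replacement also costs $o_p(n^{-1/2})$ in total.

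We conclude that
$$\widehat\eta_\star-\eta_\star=\sum_g\Xi_g+o_p(n_\star^{-1/2}),$$
where $g$ now ranges over pairs and unpaired individuals, and the $\Xi_g$ are independent and centered. Each $\Xi_g$ contains its individuals' share of (A.8). A pair used in step $m$ contributes in addition
$$n^{-1}\sum_{\omega\in g}\langle f_g,z_\omega\rangle\Delta_\omega\xi^m, \tag{A.10}$$
where $f_g\in\mathcal V$ is deterministic and $\|f_g\|\le C(m+1)^2$.

Burkholder's inequality gives $\mathbb E(\sum\zeta_j)^4\le C\,\mathbb E(\sum\zeta_j^2)^2$ for martingale differences. The share of (A.8) therefore has fourth moment at most $C/(Nn_\star)^2$. For a unit vector $f\in\mathcal V$, the conditional density bound gives
$$\mathbb E\Big\{\sum_{t\ge2}f(X_{i,t})^2\Big\}^2\le C(T^2+TL).$$
Since $(m+1)^2\gamma^m\le C$, the fourth moment of (A.10) is at most $C(T^2+TL)/n^4$. Thus
$$\sum_g\mathbb E\,\Xi_g^4\le Cn_\star^{-2}(1/N+L/n)=o(n_\star^{-2}).$$

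Second moments similarly give $\sum_g\mathbb E\,\Xi_g^2\le C/n_\star$. For a lower bound, the two rewards of a pair at time $s$ have predictable coefficients $a+c'$ and $a-c'$. Here $a=a^0_{i,s}=a^0_{i',s}$, and $c'$ comes from (A.10). Their squares sum to at least $2a^2$. Conditioning on the next observations as before,
$$\sum_g\mathbb E\,\Xi_g^2\ge\underline c\sum_{j,s}(a^0_{j,s})^2=\underline c/n_\star.$$
Lyapunov's theorem applies with $\sigma_\star^2=n_\star\sum_g\mathbb E\,\Xi_g^2$. ∎

### A.6 Proof of Theorem 3

Take $\pi_0=\gamma$ and $\pi_u=\pi_v=(1-\gamma)/2$. Let each observation be uniform and independent of all earlier variables, and let the rewards take values $\pm1$. Then $K=0$ and $q_k=0$ for $k\ge1$.

**Parametric terms.** Use uniform behavior and start from zero mean rewards. Let $c_0=(1-\gamma)/2$. Consider three alternatives:

- set one $\theta_i=c_0T^{-1/2}$;
- set one $\lambda_t=c_0N^{-1/2}$;
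- set all $\theta_i=c_0n^{-1/2}$.

Each has Kullback–Leibler divergence at most $c_0^2\le1/4$ from the starting model. The first shifts $\eta_i$ and $\eta_{i,t}$ by the stated amount, the second shifts $\eta_t$ and $\eta_{i,t}$, and the third shifts $\eta$. Pinsker's inequality and the two-point testing bound give $cn_\star^{-1/2}$.

**Nonparametric term.** Following Robins et al. (2009), we correlate local perturbations of the reward and the behavior policy. We match a fixed number of moments, as Aronow and Lopatto (2026) do for variance estimation under rough designs.

Fix an integer $m\ge1$. Partition $[0,1]^d$ into $M$ equal cubes, with $M\asymp n^{1+1/m}$ and $M^m\ge4n^{m+1}$. Let $\psi$ be a nonzero smooth function with values in $[0,1]$, supported inside the unit cube, and let $\psi_j$ be its rescaling to cube $j$. For some action $a^*$, the numbers $w_j=\int\pi(a^*\mid o)\psi_j(o)\,do$ satisfy
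$$0\le w_j\le1/M,\qquad \sum_jw_j\ge|\mathcal A|^{-1}\int\psi.$$

Let $\beta$ be uniform on $m+1$ distinct points of $[1/4,3/4]$. Since the Vandermonde matrix is invertible, there is a function $s$ with $|s|\le1$ such that
$$\mathbb Es(\beta)>0,\qquad\mathbb E\{s(\beta)\beta^k\}=0\quad(1\le k\le m). \tag{A.11}$$
Under the two priors, draw independent pairs $(\beta_j,\tau_j)$ with $\beta_j\sim\beta$, $\tau_j\in\{-1,1\}$ and $\mathbb E(\tau_j\mid\beta_j)=\pm s(\beta_j)$.

In cube $j$, the behavior chooses $a^*$ with probability $\beta_j$, and otherwise chooses uniformly among the other actions. Set $\theta_i=\lambda_t=0$ and
$$r(o,a)=\delta\,1\{a=a^*\}\sum_j\tau_j\psi_j(o),\qquad\delta=cM^{-p/d}.$$
For small $c$, all these models belong to $\mathcal P$.

Given the observations, both mixture likelihoods factor over cubes. Consider a cube with $k$ visits that use $a^*$ and $k'$ other visits, where $k+k'\le m$. Its likelihood has the form
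$$\beta_j^k(1-\beta_j)^{k'}(v_0+\tau_jv_1),$$
where $v_0,v_1$ depend only on the data, and $v_1=0$ if $k=0$. By (A.11), its expectation is the same under both priors. The total variation between the mixtures is therefore at most the probability that some cube has more than $m$ visits. This is at most $n^{m+1}M^{-m}\le1/4$.

All four estimands equal $\delta\sum_jw_j\tau_j$. Its prior means are $\pm\delta\,\mathbb Es(\beta)\sum_jw_j$, and its prior variance is at most $\delta^2/M$. With probability tending to one, it exceeds $c_m\delta$ under the first prior and is below $-c_m\delta$ under the second.

The sign of any estimator is a test whose two error probabilities sum to at least $3/4$. The maximal risk is therefore at least a positive multiple of $\delta\asymp n^{-(1+1/m)p/d}$. Choose $m\ge p/(d\varepsilon)$ and average this bound with the parametric one. ∎
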